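# An elementary proof of the Takahashi–Yamada theorem on asymptotic expansion and deep neural network approximation for Kolmogorov PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takahashi and Yamada approximate solutions of uniformly elliptic small-parameter Kolmogorov PDEs, with smooth coefficients and Lipschitz initial data, by weighted Gaussian expectations. Their theorem states that these expectations admit uniform ReLU network approximations of polynomial size on a cube, provided the data do. We give a short proof for every order $m$, without Malliavin calculus or heat kernel bounds. The expansion error is bounded by one integration by parts in the forward equation, and the networks come from one averaging lemma. The weight is the Taylor weight derived in the original proof. Its printed closed formula lacks a factor of the small parameter, which must be restored for the error bound to hold when $m\ge2$. We treat that formula as well.

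**Keywords.** Asymptotic expansion, Deep neural networks, Kolmogorov PDEs, Forward equation, Curse of dimensionality

## 1 Introduction

For several classes of Kolmogorov PDEs, the solution can be approximated by neural networks whose size is polynomial in the dimension $d$ and in the reciprocal of the accuracy (see [5][7] for instance). Takahashi and Yamada [12, Theorem 1] state a result of this kind for nonlinear drift and diffusion coefficients carrying a small parameter $\lambda$. On a cube $[a,b]^d$, the solution is approximated in two steps:

$$u_\lambda(t,\cdot)\approx E[f(\bar X_t^{\lambda,\cdot})\mathcal M^m_\lambda(t,\cdot,B_t)]\approx\mathcal R(\phi).\tag{1.1}$$

Here $\bar X$ is Gaussian, $\mathcal M^m_\lambda$ is a polynomial weight and $\phi$ is a ReLU network. Their proof, the only one known to us, uses Watanabe distributions [14], the Kusuoka–Stroock estimates [8], Sobolev bounds for iterated Skorohod integrals, and multiplication networks.

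In fixed dimension there is also an analytic approach to the first step. Constantinescu et al. [3] and Lorig, Pagliarani and Pascucci [9] expand the coefficients in Taylor series and write the corrections as derivatives of a Gaussian kernel (see also [10]). However, the error analysis in [9] rests on Gaussian estimates for the true fundamental solution, and it does not track the dimension.

In this paper we prove both steps of (1.1), under the smoothness, ellipticity and approximability assumptions of Section 3, without using the density of the diffusion. There are two observations.

1. The truncated expansion solves the forward equation up to the divergence of a vector field that is small in $L^1$. The error is therefore controlled by the Lipschitz constant of the backward solution, which Gronwall's inequality bounds independently of $d$.
2. Efficient uniform approximability by networks is preserved under averaging. Linear combinations, squares and the weighted Gaussian expectation are all averages, so one lemma handles all three.

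Beyond Itô calculus, we import only the backward Kolmogorov equation and Hoeffding's inequality.

Several ingredients are borrowed. The algebra of Gaussian derivatives in Lemma 1 is that of [3][9][10]; compare [9, Lemma 5.15]. Testing a defect against the backward solution is a standard device in weak error analysis [13]. The use of Hoeffding's inequality on a grid follows Beznea et al. [2], and sampling an integral representation to obtain a network is the Maurey–Barron method [1]. Our contribution is to combine these into a short proof with constants polynomial in $d$. The rate we obtain, $(\lambda\sqrt t)^{m+2}$, is one order better than that of [12]. In fixed dimension the power $t^{(m+2)/2}$ is already in [9, Theorem 3.10] and [11, Theorem 1].

Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Appendix A, which the main proof does not use, deals with the closed formula for the weight printed in [12].

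## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\mathrm{Lip}(g)$ for the Lipschitz constant of $g$. For $\gamma\in\{1,\dots,d\}^k$, let $|\gamma|=k$ and $\partial^\gamma=\partial_{\gamma_1}\cdots\partial_{\gamma_k}$. A *test function* is a bounded smooth function with bounded derivatives of every order.

Fix $a<b$, $T>0$, $m\in\mathbb N$ and $C,\kappa>0$. All objects are families indexed by $d$, and we suppress this index. The letter $c$ denotes a constant that depends only on $a,b,C,m,\kappa,T$ and may change from line to line. We write

$$P\lesssim Q\quad\text{for}\quad P\le cd^cQ.$$

A polynomial is *moderate* if its degree is at most $c$ and the sum of the absolute values of its coefficients is $\lesssim1$. Sums of $\lesssim1$ moderate polynomials, and products of at most $c$ of them, are moderate.

### 2.1 Deep neural networks

As in the proofs of [12], the activation is $\varrho(u)=\max\{u,0\}$. A network $\phi$ of depth $L\ge2$ and widths $N_0,\dots,N_L$ is a list of affine maps $\mathcal A_\ell:\mathbb R^{N_{\ell-1}}\to\mathbb R^{N_\ell}$. Its realization and complexity are

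$$\mathcal R(\phi)=\mathcal A_L\circ\varrho\circ\cdots\circ\varrho\circ\mathcal A_1,\qquad\mathcal C(\phi)=\sum_{\ell=1}^LN_\ell(N_{\ell-1}+1).$$

The depth and all widths are at most $\mathcal C(\phi)$. A polynomial bound on complexity is thus equivalent to polynomial bounds on depth and width.

The identity $u=\varrho(u)-\varrho(-u)$ realizes affine maps and lets us add layers to a network. Hence $N$ networks of complexity at most $S$ can be run in parallel, and linearly combined, with depth at most $S$ and width at most $2NS$. Under composition, depths at most add and the largest width does not grow.

### 2.2 Two classical results

**Backward equation** ([4, Chapter 5, §§5–6]). Let $Y^y$ solve a time-homogeneous SDE started at $y$, with generator $G$. Suppose the drift and diffusion coefficients are smooth with bounded derivatives of orders $1$ to $4$. For a test function $g$, the function $v(s,y)=E[g(Y^y_s)]$ belongs to $C^{1,2}([0,T]\times\mathbb R^d)$, its first and second spatial derivatives have polynomial growth, and $\partial_sv=Gv$. We use no quantitative form of this result.

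**Hoeffding's inequality** ([6]). The mean of $N$ i.i.d. variables with values in $[-K,K]$ differs from its expectation by more than $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2/(2K^2))$.

## 3 Main result

Let $B$ be a $d$-dimensional Brownian motion, let $V_0,\dots,V_d\in C^\infty(\mathbb R^d,\mathbb R^d)$, and put $V=(V_1,\dots,V_d)$ and $A=VV^\top$. For $\lambda\in(0,1]$ consider

$$dX^{\lambda,x}_t=\lambda V_0(X_t^{\lambda,x})\,dt+\lambda V(X_t^{\lambda,x})\,dB_t,\qquad X^{\lambda,x}_0=x.\tag{3.1}$$

Then $u_\lambda(t,x)=E[f(X^{\lambda,x}_t)]$ is the probabilistic solution of the Kolmogorov PDE

$$\partial_tu_\lambda=\lambda V_0\cdot\nabla u_\lambda+\frac{\lambda^2}2\sum_{i,l}A_{il}\partial_i\partial_lu_\lambda,\qquad u_\lambda(0,\cdot)=f.$$

### 3.1 Asymptotic expansion

**Assumption 1.** *For every $d\in\mathbb N$:*

1. *$V_0$ and $V$ are $C$-Lipschitz, and $\|V_i(0)\|\le Cd^C$ and $\|\partial^\alpha V_i\|_\infty\le Cd^C$ for $0\le i\le d$ and $1\le|\alpha|\le2m+2$;*
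2. *$A(x)\ge I_d$ for all $x\in\mathbb R^d$;*
3. *$f$ is $C$-Lipschitz and $|f(0)|\le C$.*

**Remark 1.** This is implied by Assumption 1 of [12]. We allow polynomial growth in $d$ because the bound $\|V(0)\|\le C$ imposed there, together with $A\ge I_d$, would force $d\le C^2$.

We call the entries of $A^{-1}$ and of $\partial^\alpha V_i$, for $0\le i\le d$ and $0\le|\alpha|\le2m$, the *data functions*. On $[a,b]^d$ their suprema and Lipschitz constants are $\lesssim1$. For $A^{-1}$ this follows from $0<A^{-1}\le I_d$ and $\partial_lA^{-1}=-A^{-1}(\partial_lA)A^{-1}$.

Put

$$F_t^\lambda=(X_t^{\lambda,x}-x)/\lambda,\qquad F_t^0=tV_0(x)+V(x)B_t,\qquad\bar X_t^{\lambda,x}=x+\lambda F^0_t.$$

The *weight of order $m$* is $\mathcal M^m_\lambda=\sum_{j=0}^m\lambda^jw_j$, where the polynomials $w_j(t,x,\cdot)$ are defined by requiring, for all test functions $g$,

$$E[g(F_t^\lambda)]=\sum_{j=0}^m\lambda^jE[g(F^0_t)\,w_j(t,x,B_t)]+o(\lambda^m)\qquad(\lambda\downarrow0).\tag{3.2}$$

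They are unique, since $F^0_t$ is an invertible affine function of $B_t$. Equations (4.2) and (4.4) of [12] express the same Taylor coefficients through Skorohod integrals. So $\mathcal M^m_\lambda$ is the Malliavin weight derived there, conditioned on $B_t$. We do not assume that the $w_j$ exist.

**Proposition 1** (Expansion and error bound). *Under Assumption 1 the polynomials $w_j$ exist. For every Lipschitz $g$, $x\in[a,b]^d$, $t\in(0,T]$ and $\lambda\in(0,1]$,*

$$\big|E[g(F^\lambda_t)]-E[g(F^0_t)\mathcal M^m_\lambda(t,x,B_t)]\big|\lesssim\mathrm{Lip}(g)\,\lambda^{m+1}t^{(m+2)/2}.\tag{3.3}$$

**Proposition 2** (Form of the weight). *Under Assumption 1, $\mathcal M^m_\lambda(t,x,\sqrt t\,z)$ is a moderate polynomial in $\lambda$, $\sqrt t$, $z$ and the data functions at $x$.*

### 3.2 Deep neural network approximation

**Assumption 2.** *Let $h$ be $f$ or a data function. For all $d\in\mathbb N$ and $\delta\in(0,1)$ there is a network $\psi$ with $\mathcal C(\psi)\le\kappa d^\kappa\delta^{-\kappa}$ and $\sup_{\mathbb R^d}|h-\mathcal R(\psi)|\le\kappa d^\kappa\delta$.*

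This follows from Assumption 2 of [12] by selecting output coordinates.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $c>0$, depending only on $a,b,C,m,\kappa,T$, such that for all $d\in\mathbb N$, $t\in(0,T]$ and $\lambda\in(0,1]$,*

$$\sup_{x\in[a,b]^d}\big|u_\lambda(t,x)-E[f(\bar X^{\lambda,x}_t)\mathcal M^m_\lambda(t,x,B_t)]\big|\le cd^c\lambda^{m+2}t^{(m+2)/2}.\tag{3.4}$$

*Moreover, for each such $d,t,\lambda$ and each $\varepsilon\in(0,1)$, there is a ReLU network $\phi$ with $\mathcal C(\phi)\le cd^c\varepsilon^{-c}$ and*

$$\sup_{x\in[a,b]^d}\big|E[f(\bar X^{\lambda,x}_t)\mathcal M^m_\lambda(t,x,B_t)]-\mathcal R(\phi)(x)\big|\le\varepsilon.\tag{3.5}$$

Since $\lambda\sqrt t\le\sqrt T$, (3.4) implies the bound $O(\lambda^{m+1}t^{(m+1)/2})$ of [12, (3.19)]. Statement (3.5) is [12, (3.20)], with a constant that is uniform in $t$ and $\lambda$.

**Remark 2.** The closed formula [12, (3.15)] for the weight uses an operator $L_{d,0}$ whose second-order part lacks a factor $\lambda$. The sample code of [12] includes this factor. Appendix A proves Theorem 1 for the closed formula with the factor restored. For the formula exactly as printed, it shows that (3.5) holds for every $m$, while [12, (3.19)] holds for $m=1$ and can fail for each $m\ge2$.

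## 4 Proofs of Propositions 1, 2 and Theorem 1

The plan is as follows.

- Proposition 1: solve the forward equation order by order in $\lambda$, write the defect as a divergence, and test it against the backward solution.
- Proposition 2: read the weight off this construction.
- Theorem 1: show that averaging preserves approximability, and apply this to products and to the Gaussian integral.

### 4.1 Proof of Proposition 1

Fix $x\in[a,b]^d$. The process $F^\lambda$ is the solution, started at $0$, of

$$dY_s=V_0(x+\lambda Y_s)\,ds+V(x+\lambda Y_s)\,dB_s.\tag{4.1}$$

Its generator is

$$G=V_0(x+\lambda y)\cdot\nabla+\frac12\sum_{i,l}A_{il}(x+\lambda y)\partial_i\partial_l,$$

where derivatives act on $y$. Let $G_k$ be the coefficient of $\lambda^k$ in the Taylor expansion of $G$. The coefficients of $G_k$ are homogeneous polynomials of degree $k$ in $y$. For $k\le m$ they are moderate polynomials in $y$ and the data functions at $x$.

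A star denotes the formal adjoint in $L^2(dy)$. The density $\rho_s$ of $F^0_s\sim N(sV_0(x),sA(x))$ satisfies $\partial_s\rho_s=G_0^*\rho_s$.

For an integer $j$, write $p\in\mathcal P_j$ if $p(s,y)$ is a sum of $\lesssim1$ terms

$$h(x)\,s^n\,\partial^\gamma\rho_s(y),\qquad n,|\gamma|\in\mathbb Z\cap[0,c],\qquad 2n-|\gamma|\ge j,\tag{4.2}$$

where each $h$ is a moderate polynomial in the data functions. Note that $\mathcal P_{j+1}\subset\mathcal P_j$. The operations below are nested only to a depth bounded in terms of $m$, so the constants stay independent of $d$.

**Lemma 1.** *Let $p\in\mathcal P_j$.*

1. *$\partial_ip\in\mathcal P_{j-1}$ and $y_ip\in\mathcal P_{j+1}$.*
2. *There is $\tilde p\in\mathcal P_{j+2}$ with $(\partial_s-G_0^*)\tilde p=p$.*
3. *At $y=sV_0(x)+\sqrt s\,V(x)z$ we have $p(s,y)/\rho_s(y)=s^{j/2}Q$, where $Q$ is a moderate polynomial in $\sqrt s$, $z$ and the data functions.*
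4. *$\int\|y\|^k|p(s,y)|\,dy\lesssim s^{(j+k)/2}$ for $0\le k\le c$ and $s\in(0,T]$.*

*Proof.* It suffices to treat one term (4.2).

1. The first claim is immediate. For the second, differentiating the Gaussian gives
$$y_i\rho_s=sV_0^i(x)\rho_s-s\sum_lA_{il}(x)\partial_l\rho_s.$$
Moreover $y_i\partial^\gamma\rho_s$ equals $\partial^\gamma(y_i\rho_s)$ minus at most $|\gamma|$ derivatives of $\rho_s$ of order $|\gamma|-1$. In every resulting term, $2n-|\gamma|$ has increased by at least one.

2. Since $(\partial_s-G_0^*)\partial^\gamma\rho_s=0$, replace $s^n$ by $s^{n+1}/(n+1)$.

3. The function $\log\rho_s$ is quadratic. At the given point its gradient is $-s^{-1/2}A^{-1}(x)V(x)z$ and its Hessian is $-s^{-1}A^{-1}(x)$. By the chain rule, $s^{|\gamma|/2}\partial^\gamma\rho_s/\rho_s$ is a moderate polynomial in $z$ and the data functions. Now use $2n-|\gamma|\ge j$.

4. Take $z$ standard normal in part 3, so that $y$ has density $\rho_s$. Then $\|y\|\lesssim\sqrt s\,(1+\|z\|)$, $|Q|\lesssim(1+\|z\|)^c$ and $E[(1+\|z\|)^c]\lesssim1$. □

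**Step 1: the expansion.** Put $p_0=\rho\in\mathcal P_0$. By part 1, $G_k^*$ maps $\mathcal P_{j-k}$ into $\mathcal P_{j-2}$. Part 2 therefore gives, successively, functions $p_j\in\mathcal P_j$ independent of $\lambda$ such that

$$(\partial_s-G_0^*)p_j=\sum_{k=1}^jG_k^*p_{j-k},\qquad j=1,\dots,m.\tag{4.3}$$

Set

$$q=\sum_{j=0}^m\lambda^jp_j,\qquad w_j(t,x,B_t)=\frac{p_j(t,F^0_t)}{\rho_t(F^0_t)}.\tag{4.4}$$

The $w_j$ are polynomials by part 3, and $\int g(y)q(t,y)\,dy=E[g(F^0_t)\sum_j\lambda^jw_j]$. We prove (3.3) for these $w_j$. This also gives (3.2), so they are the required polynomials.

**Step 2: the defect is a small divergence.** Let $r_j(y)$ and $R_j(y)$ be the remainders of the Taylor expansions of $V_0(x+\lambda y)$ and $A(x+\lambda y)$ to degree $m-j$ at $y=0$. By (4.3), $\partial_sq=\sum_{j+k\le m}\lambda^{j+k}G_k^*p_j$. Hence

$$G^*q-\partial_sq=\sum_{j=0}^m\lambda^j\Big(G-\sum_{k=0}^{m-j}\lambda^kG_k\Big)^*p_j=\operatorname{div}\Gamma,\tag{4.5}$$

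where

$$\Gamma^i=\sum_{j=0}^m\lambda^j\Big(\frac12\sum_l\partial_l(R_j^{il}p_j)-r_j^ip_j\Big).$$

On the segment from $x$ to $x+\lambda y$, the derivatives of $V_0$ and $A$ of orders $1,\dots,m+1$ are $\lesssim1+\|y\|$. Taylor's theorem gives

$$\|r_j\|+\|R_j\|\lesssim\lambda^{m-j+1}\|y\|^{m-j+1}(1+\|y\|),\qquad\|\partial_lR_j\|\lesssim\lambda^{m-j+1}\|y\|^{m-j}(1+\|y\|).$$

Consequently

$$\|\Gamma\|\lesssim\lambda^{m+1}(1+\|y\|)^2\sum_{j=0}^m\Big(\|y\|^{m-j}|p_j|+\|y\|^{m-j+1}\|\nabla p_j\|\Big).$$

Since $p_j\in\mathcal P_j$ and $\partial_lp_j\in\mathcal P_{j-1}$, part 4 of Lemma 1 yields

$$\int\|\Gamma(s,y)\|\,dy\lesssim\lambda^{m+1}s^{m/2},\qquad s\in(0,T].\tag{4.6}$$

**Step 3: duality.** Let $g$ be a test function and $v(s,y)=E[g(Y_s^y)]$, where $Y^y$ solves (4.1) from $y$. The coefficients of (4.1) are $C$-Lipschitz. Itô's formula and Gronwall's inequality give $E\|Y^y_s-Y^{y'}_s\|^2\le e^{(2C+C^2)s}\|y-y'\|^2$, so

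$$\|\nabla v(s,y)\|\le e^{(C+C^2/2)T}\,\mathrm{Lip}(g).\tag{4.7}$$

For $0<s\le t$, put $I(s)=\int v(t-s,y)q(s,y)\,dy$. Then $I(t)=\int g(y)q(t,y)\,dy$. Also $I(0+)=v(t,0)=E[g(F_t^\lambda)]$, because $v$ is bounded and continuous, $F^0_s\to0$, and $\int|p_j(s,y)|\,dy\to0$ for $j\ge1$.

The backward equation and (4.5) give

$$I'(s)=\int v(t-s,y)\,(\partial_sq-G^*q)(s,y)\,dy=\int\nabla v(t-s,y)\cdot\Gamma(s,y)\,dy.$$

Differentiation under the integral and integration by parts are justified because $q$ and its derivatives have Gaussian decay, locally uniformly in $s>0$, while the other factors grow polynomially. By (4.6) and (4.7),

$$|I(t)-I(0+)|\lesssim\mathrm{Lip}(g)\,\lambda^{m+1}\int_0^ts^{m/2}\,ds.$$

This is (3.3) for test functions. For a general Lipschitz $g$, truncate at levels $\pm n$ and mollify. Neither operation increases $\mathrm{Lip}(g)$, and dominated convergence completes the proof. □

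### 4.2 Proof of Proposition 2

Apply part 3 of Lemma 1 to each $p_j$ in (4.4). □

### 4.3 Proof of Theorem 1

Taking $g(y)=f(x+\lambda y)$ in Proposition 1 gives (3.4), because $\mathrm{Lip}(g)\le C\lambda$.

For (3.5), consider families of functions $h:[a,b]^d\to\mathbb R$, indexed by $d$ and possibly by further parameters. Call such a family *tame* if, with one constant $c$ for all its members,

- $\sup|h|+\mathrm{Lip}(h)\le cd^c$;
- for every $\varepsilon\in(0,1)$, some network of complexity at most $cd^c\varepsilon^{-c}$ is uniformly within $\varepsilon$ of $h$ on $[a,b]^d$.

The constant $1$ is tame, and so are the data functions by Assumptions 1 and 2.

**Lemma 2** (Averaging). *Let $\{h_z\}$ be tame, with $z\mapsto h_z(x)$ measurable for each $x$. Let $\nu$ be a signed measure of total variation $\lesssim1$. Then $h=\int h_z\,\nu(dz)$ is tame.*

*Proof.* Absorbing the sign and total variation of $\nu$ into $h_z$, we may assume that $\nu$ is a probability measure. Let $K$, with $1\le K\lesssim1$, bound the suprema and Lipschitz constants of all $h_z$. It then bounds those of $h$.

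Choose a grid $\Lambda\subset[a,b]^d$ of $\lceil(b-a)\sqrt d\,K/\varepsilon\rceil^d$ points such that every point of the cube is within $\varepsilon/K$ of $\Lambda$. Sample $z_1,\dots,z_N$ independently from $\nu$, where

$$N=\lfloor2K^2\varepsilon^{-2}\log(2|\Lambda|)\rfloor+1\lesssim\varepsilon^{-3}.$$

By Hoeffding's inequality and a union bound, with positive probability $N^{-1}\sum_nh_{z_n}$ is within $\varepsilon$ of $h$ at every point of $\Lambda$. Fix such a sample. Both functions are $K$-Lipschitz, so they differ by at most $3\varepsilon$ on the cube.

Replace each $h_{z_n}$ by a network of accuracy $\varepsilon$. By Section 2.1 their average is a network of complexity $\lesssim\varepsilon^{-c}$, and it is within $4\varepsilon$ of $h$. Finally, replace $\varepsilon$ by $\varepsilon/4$. □

**Lemma 3.** *A moderate polynomial in members of a tame family is tame.*

*Proof.* Lemma 2 with a discrete measure covers linear combinations whose coefficients have absolute sum $\lesssim1$. Let $h$ be tame with $|h|\le K\lesssim1$. The functions $\varrho(\pm h-r)$, $0\le r\le K$, form a tame family, and

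$$h^2=2\int_0^K\big(\varrho(h-r)+\varrho(-h-r)\big)\,dr.$$

So $h^2$ is tame by Lemma 2. The identity $4h_1h_2=(h_1+h_2)^2-(h_1-h_2)^2$ gives products, and hence monomials of degree at most $c$. A moderate polynomial is an admissible linear combination of these. □

*Proof of (3.5).* For $z\in\mathbb R^d$ put

$$f_z(x)=\frac{f\big(x+\lambda tV_0(x)+\lambda\sqrt t\,V(x)z\big)}{1+\|z\|}.$$

We claim that this family, indexed by $(z,t,\lambda)$, is tame. Its suprema and Lipschitz constants on the cube are $\lesssim1$ by Assumption 1. Replace the entries of $V_0$ and $V$ by the networks of Assumption 2. Since $f$ is $C$-Lipschitz, the numerator changes by $\lesssim\delta(1+\|z\|)$. Then replace $f$ by its network, which changes the numerator by $\lesssim\delta$. The result is a network within $\lesssim\delta$ of $f_z$. Its complexity is $\lesssim\delta^{-c}$, because $z,t,\lambda$ affect only the entries of its affine maps. Taking $\delta=\varepsilon/(cd^c)$ proves the claim.

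Let $n\le c$ be the degree of the polynomial in Proposition 2. Then

$$M_z(x)=(1+\|z\|)^{-n}\mathcal M^m_\lambda(t,x,\sqrt t\,z)$$

is a moderate polynomial in the data functions, uniformly in $(z,t,\lambda)$. By Lemma 3, the family $\{f_zM_z\}$ is tame. Finally,

$$E[f(\bar X_t^{\lambda,x})\mathcal M^m_\lambda(t,x,B_t)]=\int f_z(x)M_z(x)\,\nu(dz),\qquad\nu(dz)=(1+\|z\|)^{n+1}N(0,I_d)(dz).$$

The measure $\nu$ has mass $\lesssim1$. By Lemma 2 the left side is tame, which gives (3.5). □

## 5 Conclusion

For Lipschitz initial data, the only quantitative property of the diffusion that the expansion needs is the stability bound (4.7). Ellipticity enters only through the frozen Gaussian. The network bound then follows from closure under averaging, which also supplies one sample valid on the whole cube. As in [12], the network approximates the expansion to arbitrary accuracy, and it approximates $u_\lambda$ up to the additional error (3.4).

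## A The closed formula for the weight

Put $B^0_t=t$. For a word $\alpha\in\{0,\dots,d\}^k$, let

$$\mathbb B^\alpha_t=\int_{0<t_1<\dots<t_k<t}dB^{\alpha_1}_{t_1}\cdots dB^{\alpha_k}_{t_k}.$$

For $\theta\in[0,1]$ define

$$L_0=V_0\cdot\nabla+\frac\theta2\sum_{i,l}A_{il}\partial_i\partial_l,\qquad L_i=V_i\cdot\nabla\quad(1\le i\le d),$$

$$\Xi_n=\sum_{|\alpha|=n+1}L_{\alpha_1}\cdots L_{\alpha_n}V_{\alpha_{n+1}}(x)\,\mathbb B_t^\alpha.$$

For smooth $g$ with bounded derivatives of all positive orders, put

$$S_\theta(g)=E[g(F^0_t)]+\sum_{j=1}^m\lambda^j\sum_{k=1}^j\frac1{k!}\sum_{\substack{n_1+\dots+n_k=j\\ n_1,\dots,n_k\ge1}}E\big[\nabla^kg(F^0_t)(\Xi_{n_1},\dots,\Xi_{n_k})\big].\tag{A.1}$$

Let $\mathcal W_\theta(t,x,B_t)$ be the weight determined by $S_\theta(g)=E[g(F^0_t)\mathcal W_\theta]$; its existence is shown below. The functionals $H_\gamma$ of [12] satisfy $E[g(F)H_\gamma(F,Z)]=E[\partial^\gamma g(F)Z]$. So the weight printed in [12, (3.15)] is $\mathcal W_1$, whereas Itô's formula for (3.1) calls for $\theta=\lambda$.

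**Proposition 3.** *Let Assumptions 1 and 2 hold, and replace $\mathcal M^m_\lambda$ by $\mathcal W_\theta$ in Theorem 1.*

1. *The network assertion (3.5) holds for all $m$ and all $\theta\in[0,1]$.*
2. *For $\theta=\lambda$, (3.4) holds for all $m$.*
3. *For $\theta=1$ and $m=1$, the left side of (3.4) is $\lesssim\lambda^2t^{3/2}$.*
4. *For $\theta=1$ and $m\ge2$, there are data satisfying the assumptions for which it is not $O(\lambda^{m+1})$.*

*Proof.* Let $\ell(\alpha)$ be the length of $\alpha$ plus its number of zeros. By Itô's product rule and induction, $\mathbb B^\alpha\mathbb B^{\alpha'}$ is a sum of integrals $\mathbb B^\beta$ with $\ell(\beta)=\ell(\alpha)+\ell(\alpha')$. Indeed, a bracket term replaces two equal nonzero letters by one zero. The number of summands is bounded in terms of $|\alpha|+|\alpha'|$.

Let $D_0$ be the identity and $D_i=V_i(x)\cdot\nabla_y$ for $i\ge1$, with $x$ frozen. The martingale $N^g_s=E[g(F^0_t)\mid B_u,\,u\le s]$ satisfies $dN^g=\sum_{i\ge1}N^{D_ig}dB^i$. Hence

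$$E[N^g_s\mathbb B_s^{(\beta,i)}]=\int_0^sE[N_u^{D_ig}\mathbb B_u^\beta]\,du,\qquad0\le i\le d,$$

and by induction

$$E[g(F^0_t)\mathbb B^\beta_t]=\frac{t^{|\beta|}}{|\beta|!}E[D_{\beta_1}\cdots D_{\beta_{|\beta|}}g(F^0_t)].\tag{A.2}$$

Consider a term of (A.1) with $k$ derivatives on $g$ and a factor $\lambda^j\theta^r$. Its words have total length $j+k$ and contain at least $r$ zeros. The product of their integrals is therefore a sum of $\mathbb B^\beta$ with $\ell(\beta)\ge j+k+r$. Apply (A.2) and move all derivatives onto $\rho_t$. This gives terms (4.2) with $n=|\beta|$, $|\gamma|\ge1$ and $2n-|\gamma|=\ell(\beta)-k\ge j+r$. Thus

$$S_\theta(g)=\int g(y)\Big(\rho_t(y)+\sum_{j=1}^m\sum_{r=0}^j\lambda^j\theta^rp_{j,r}(t,y)\Big)dy,\qquad p_{j,r}\in\mathcal P_{j+r},\tag{A.3}$$

where the $p_{j,r}$ do not depend on $\lambda,\theta$ and have integral zero. Subtracting $g(0)$ and using part 4 of Lemma 1, we get for every Lipschitz $g$

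$$\Big|\int g(y)p_{j,r}(t,y)\,dy\Big|\lesssim\mathrm{Lip}(g)\,t^{(j+r+1)/2}.\tag{A.4}$$

*Part 1.* By (A.3) and part 3 of Lemma 1, $\mathcal W_\theta$ exists and has the form stated in Proposition 2, uniformly in $\theta$. The proof of (3.5) used nothing else about the weight.

*Part 2.* For $\theta=\lambda$, Itô's formula reads $dh(X)=\lambda\sum_{i=0}^dL_ih(X)\,dB^i$. Iterating it gives, for fixed $d,t,x$,

$$F^\lambda_t=F^0_t+\sum_{n=1}^m\lambda^n\Xi_n+O(\lambda^{m+1})\quad\text{in }L^2.$$

Here the remainder is $\lambda^{m+1}$ times a finite sum of iterated integrals of polynomially bounded functions of $X$. The moments of the $\Xi_n$ are bounded uniformly in $\lambda$, so Taylor's formula gives $E[g(F^\lambda_t)]=S_\lambda(g)+O(\lambda^{m+1})$ for test functions $g$.

Comparing with (3.2) and (4.4) gives $\sum_{j+r=n}p_{j,r}=p_n$ for $1\le n\le m$. The density in (A.3) therefore differs from $q$ only by terms with $j+r\ge m+1$. By (A.4) these contribute $\lesssim\mathrm{Lip}(g)\lambda^{m+1}t^{(m+2)/2}$. Now take $g(y)=f(x+\lambda y)$ and use Theorem 1.

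*Part 3.* Since $p_{1,0}=p_1$, the density in (A.3) is $q+\lambda p_{1,1}$. For $g(y)=f(x+\lambda y)$, the extra term contributes $\lesssim\lambda^2t^{3/2}$ by (A.4).

*Part 4.* Take $d=1$, $x=0\in[a,b]$, $f(y)=y$, $V_1=1$ and $V_0(y)=\int_0^1\cos(uy)\,du$. In higher dimensions, add independent driftless coordinates. The function $V_0$ and all its derivatives are bounded by $\min\{1,2/|y|\}$. So Assumption 1 holds, and piecewise linear interpolation gives Assumption 2, in both cases for derivatives of all orders.

We have $V_0(0)=1$, $V_0'(0)=0$ and $V_0''(0)=-1/3$. With $g(y)=\lambda y$, (A.1) gives

$$S_1(g)=\lambda t+\lambda^2L_0V_0(0)\frac{t^2}2+O(\lambda^3)=\lambda t-\frac{\lambda^2t^2}{12}+O(\lambda^3).$$

On the other hand $|V_0(y)-1|\le y^2/6$, so

$$u_\lambda(t,0)=\lambda\int_0^tE[V_0(X_s^{\lambda,0})]\,ds=\lambda t+O(\lambda^3).$$

The error is $\lambda^2t^2/12+O(\lambda^3)$, which is not $O(\lambda^{m+1})$ for $m\ge2$. □

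## References

[1] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Transactions on Information Theory*, 39(3), 930–945 (1993)

[2] L. Beznea, I. Cîmpean, O. Lupaşcu-Stamate, I. Popescu and A. Zarnescu, From Monte Carlo to neural networks approximations of boundary value problems, arXiv:2209.01432

[3] R. Constantinescu, N. Costanzino, A. L. Mazzucato and V. Nistor, Approximate solutions to second order parabolic equations I: analytic estimates, arXiv:0910.1562

[4] A. Friedman, *Stochastic Differential Equations and Applications*, Vol. 1, Academic Press (1975)

[5] L. Gonon, P. Grohs, A. Jentzen, D. Kofler and D. Šiška, Uniform error estimates for artificial neural network approximations for heat equations, *IMA Journal of Numerical Analysis* (2021), arXiv:1911.09647

[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 58, 13–30 (1963)

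[7] A. Jentzen, D. Salimova and T. Welti, A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients, *Communications in Mathematical Sciences* (2021)

[8] S. Kusuoka and D. Stroock, Applications of the Malliavin calculus, Part I, *Stochastic Analysis* (Katata/Kyoto 1982), 271–306 (1984)

[9] M. Lorig, S. Pagliarani and A. Pascucci, Analytical expansions for parabolic equations, *SIAM Journal on Applied Mathematics*, 75 (2015). Numbering follows arXiv:1312.3314

[10] S. Pagliarani, A. Pascucci and C. Riga, Adjoint expansions in local Lévy models, *SIAM Journal on Financial Mathematics*, 4 (2013)

[11] A. Takahashi and T. Yamada, A weak approximation with asymptotic expansion and multidimensional Malliavin weights, *Annals of Applied Probability*, 26(2), 818–856 (2016)

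[12] A. Takahashi and T. Yamada, Solving Kolmogorov PDEs without the curse of dimensionality via deep learning and asymptotic expansion with Malliavin calculus, *Partial Differential Equations and Applications* (2023). Numbering follows CIRJE-F-1212, May 2023

[13] D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations, *Stochastic Analysis and Applications*, 8(4), 483–509 (1990)

[14] S. Watanabe, Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels, *Annals of Probability*, 15, 1–39 (1987)
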